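\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,url}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\mOm}{\boldsymbol{\Omega}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Asymptotically Optimal Real Butterfly Approximations of Power-of-Two\\ Cosine, Hartley and Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known real-valued butterfly factorizations of the Discrete Cosine, Sine, Hartley and Fourier Transforms cost a constant factor more than that of the Walsh--Hadamard Transform.
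We prove that this overhead disappears asymptotically if a negligible error and signed permutations between the factors are allowed.
For $n$ a power of two and any fixed $c$, the cosine and sine transforms of types II--IV and the Hartley transform are within $n^{-c}$, in spectral norm, of a product of $\log_2 n+O((\log\log n)^2)$ real orthogonal $n\times n$ factors with $2\times2$ blocks.
All but $O((\log\log n)^2)$ of them are Hadamard factors, with entries $0,\pm1$ up to scale.
The same holds for the Fourier transform acting on $2n$ real coordinates, and the number of factors remains $(1+o(1))\log_2 n$ for errors as small as $2^{-n^{o(1)}}$.
Matching lower bounds show that, at these accuracies, the cosine transform requires $(\frac12+o(1))\,n\log_2 n$ plane rotations, where split-radix algorithms use $\frac23 n\log_2 n$.
We also obtain an orthogonal algorithm that approximates the Fourier transform with $(2+o(1))\,n\log_2 n$ real operations, half the split-radix count, almost all of which are additions.
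\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{utterfly} factorizations write a dense matrix as a product of a few sparse structured matrices.
They underlie the Fast Fourier Transform (FFT) \cite{CT} and are now studied in the general framework of Kronecker-sparse factors \cite{Dao,Le}.
The ideal case is the Walsh--Hadamard Transform (WHT) of size $n$ \cite{FA}.
It has $\log n$ factors (logarithms are in base two), which are real, orthogonal, and have entries $0,\pm1$ up to scale.
Orthogonality keeps rounding errors under control, and such entries are exact in every numerical format.

The Discrete Fourier Transform (DFT) has the same structure over the complex numbers, but its twiddle factors have a price in real arithmetic.
The Discrete Cosine, Sine and Hartley Transforms (DCT, DST, DHT) inherit this price.
Motivated by low-precision hardware, Chaumette, Gribonval and Riccietti \cite{CGR} recently gave exact real Kronecker-sparse factorizations of these three transforms.
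Their factors have size up to $2n$ and about $8n\log n$ coefficients in total, against $2n\log n$ for the WHT.
When permutations between the factors are allowed, the best real orthogonal factorizations that we know of are of split-radix type \cite{DH,PT}.
They use about $\frac23 n\log n$ plane rotations for the DCT, whereas the entropy lower bound of Ailon \cite{Ailon13} is about $\frac12 n\log n$ and is attained by the WHT.

Progress on operation counts has come from giving up orthogonality.
The $4n\log n$ real operations of the split-radix DFT were lowered to $\frac{34}{9}n\log n$ \cite{JF} and to $\frac{15}{4}n\log n$ \cite{AR}.
Recently, exact algorithms with $O(n(\log n)^{1-\delta})$ operations and unrestricted coefficients were found \cite{OpenAI,YL}.
No such saving is possible for orthogonal, or even uniformly well-conditioned, algorithms \cite{Ailon13,Ailon14}.
It is therefore natural to ask what the true cost of a real orthogonal factorization is.
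Must the DCT be more expensive than the WHT?

We show that the answer is no to leading order, for power-of-two lengths and up to a negligible error.
With signed permutations allowed between the factors, $\log n$ Hadamard factors and $O((\log\log n)^2)$ other real orthogonal factors approximate the DCT, DST, DHT or DFT to any inverse-polynomial accuracy in spectral norm (Theorem~\ref{thm:main}).
No additional coordinates are used.
The numbers of factors, of coefficients and of plane rotations all meet lower bounds to leading order (Theorem~\ref{thm:lower}).
In contrast with \cite{CGR}, our factorizations are approximate and have interleaved permutations.
The results are asymptotic, and we claim no gain at practical sizes.

The proof builds on several earlier ideas.
The polynomial transforms of Nussbaumer and Quandalle \cite{NQ} compute one axis of a \emph{two-dimensional} DFT with additions only.
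They were used to save multiplications in one-dimensional transforms by F\"urer \cite{Furer} and, for special lengths and under a hypothesis on primes, by Stasi\'nski \cite{Sta}.
Edelman, McCorquodale and Toledo \cite{EMT} moved the twiddle factors of the FFT into interpolation matrices, which they approximated by the multipole method.
Closest in spirit is the Gaussian resampling of Harvey and van der Hoeven \cite{HvdH}, which approximately reduces a DFT to polynomial transforms, but enlarges the dimension and is not orthogonal.
Our main new step is a \emph{unitary} reduction from the one-dimensional to the two-dimensional DFT, which preserves the dimension and whose depth is only doubly logarithmic in the accuracy (Proposition~\ref{prop:reduction}).
It adapts the folding of local cosine and Wilson bases \cite{CM,DJJ} and a swap identity from quantum cellular automata \cite{ANW}.

\section{Notations and background}

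Indices start at $0$, $\|\cdot\|$ is the spectral norm, $\m{M}^*$ is the adjoint of $\m{M}$, and $\oplus$ is the direct sum.
When unitary matrices are approximated by unitary matrices, errors at most add up in a product, and the largest one prevails in a direct sum.
The DFT matrix is $\m{F}_n:=n^{-1/2}(e^{2\pi\ii jk/n})_{k,j}$.
The \emph{real form} of a complex matrix is
\[
\cR(\m{M}):=\begin{pmatrix}\Re(\m{M})&-\Im(\m{M})\\ \Im(\m{M})&\Re(\m{M})\end{pmatrix}.
\]
The map $\cR$ is multiplicative and preserves the norm.

\begin{definition}[Kronecker-sparse factors {\cite{Le}}]
A matrix of size $abd\times acd$ is a \emph{Kronecker-sparse factor} with pattern $(a,b,c,d)$ if it vanishes wherever $\m{I}_a\otimes\m{1}_{b\times c}\otimes\m{I}_d$ does, where $\m{1}_{b\times c}$ is the all-ones matrix.
Its \emph{number of coefficients} is $abcd$, that is, $c$ per row.
\end{definition}

\begin{definition}[Layers]
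A \emph{layer} of even size $N$ is a matrix $\mPi\m{K}\mPi'$, where $\mPi,\mPi'$ are signed permutation matrices and $\m{K}$ is a real orthogonal Kronecker-sparse factor with pattern $(N/2,2,2,1)$.
It is a \emph{Hadamard layer} if one can take
\[
\m{K}=\m{I}_{N/2}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
A \emph{complex layer} is a unitary matrix that is block diagonal with blocks of size at most $2$, up to permutations of its rows and columns.
\end{definition}

A layer thus consists of $N/2$ parallel plane (Givens) rotations, as in \cite{LGT}.
Each of the three classes is closed under adjoints, direct sums and multiplication by permutation matrices.
The real form of a Hadamard layer is a Hadamard layer.

\begin{example}\label{ex:fft}
Let $n=2^L$. The WHT is a product of $L$ Hadamard layers.
The radix-two FFT writes $\m{F}_n$ as a product of $L$ complex layers.
\end{example}

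\begin{lemma}\label{lem:blocks}
Suppose that a real orthogonal matrix of even size is block diagonal with blocks of size at most $4$, up to permutations of its rows and columns.
Then it is a product of six layers.
This applies to the real form of any complex layer.
\end{lemma}

\begin{IEEEproof}
By Givens elimination, each block is a product of at most six rotations and a diagonal matrix of signs.
For $1\le i\le 6$, apply the $i$th rotations of all blocks in parallel, and pair the untouched coordinates with identity blocks.
\end{IEEEproof}

Let $n=2^L\ge4$. The DCT-II, the DCT-IV and the DHT are the orthogonal $n\times n$ matrices with respective $(k,j)$ entries
\begin{gather*}
\sqrt{\tfrac2n}\,\sigma_k\cos\tfrac{\pi k(2j+1)}{2n},\qquad
\sqrt{\tfrac2n}\cos\tfrac{\pi(2k+1)(2j+1)}{4n},\\
\tfrac1{\sqrt n}\big(\cos\tfrac{2\pi jk}{n}+\sin\tfrac{2\pi jk}{n}\big),
\end{gather*}
where $\sigma_0=1/\sqrt2$ and $\sigma_k=1$ for $k\ge1$.
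The DCT-III is the transpose of the DCT-II, and the DSTs of types II--IV are the corresponding DCTs up to signed permutations \cite{BYR}.
We call these seven matrices, of size $N=n$, and the matrix $\cR(\m{F}_n)$, of size $N=2n$, the \emph{trigonometric transforms of length $n$}.
All their entries have square at most $2/N$.

\section{Main result}

In this section, we prove that every trigonometric transform is close to a product of at most $\log n$ Hadamard layers and a few other layers.
We first recall why half of the work in a two-dimensional DFT needs only Hadamard layers.
We then convert a one-dimensional DFT into a two-dimensional one at a small cost, and conclude by recursion.

\subsection{Hadamard layers in the two-dimensional DFT}

In \cite{CGR}, each complex coefficient becomes a real $2\times2$ block.
Polynomial transforms use much larger blocks, which has the advantage that roots of unity become signed permutations.
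The next lemma is the algorithm of \cite{NQ} in our notation.

\begin{lemma}\label{lem:poly}
Let $2\le p\le q$ be powers of two.
There are a permutation matrix $\mPi$, a diagonal unitary matrix $\m{D}$ of size $q$ and a product $\m{G}$ of $\log p$ Hadamard layers such that
\begin{equation}\label{eq:poly}
\m{F}_p\otimes\m{F}_q=\mPi\,(\m{I}_p\otimes\m{F}_q\m{D})\,\m{G}\,(\m{I}_p\otimes\m{D}^*).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\m{X}$ be the negacyclic shift of size $q$, which maps $\m{e}_j$ to $\m{e}_{j+1}$ for $j<q-1$ and $\m{e}_{q-1}$ to $-\m{e}_0$.
Then $\m{R}:=\m{X}^{2q/p}$ is a signed permutation matrix with $\m{R}^{p/2}=-\m{I}$.
Define the block matrix
\[
\m{G}=\m{G}_p(\m{R}):=p^{-1/2}(\m{R}^{jk})_{0\le k,j<p}.
\]
Let $\m{u}$ and $\m{v}$ be the images under $\m{G}_{p/2}(\m{R}^2)$ of the even and odd blocks of a vector $\m{x}$.
For $k<p/2$, the blocks $k$ and $k+p/2$ of $\m{G}\m{x}$ are $(\m{u}_k\pm\m{R}^k\m{v}_k)/\sqrt2$.
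This step is a Hadamard layer, so by induction $\m{G}$ is a product of $\log p$ Hadamard layers.

Set $\m{D}:=\diag(e^{\ii\pi j/q})_j$ and $\mOm:=\m{F}_q\m{D}$, whose $(k',j')$ entry is $q^{-1/2}e^{\ii\pi j'(2k'+1)/q}$.
We have $\mOm\m{X}=\diag(e^{\ii\pi(2k'+1)/q})_{k'}\,\mOm$.
Hence the entry of $(\m{I}_p\otimes\mOm)\m{G}$ in row $(k,k')$ and column $(j,j')$ is
\[
p^{-1/2}e^{2\pi\ii jk(2k'+1)/p}\,\mOm[k',j'].
\]
This is the entry of $\m{F}_p\otimes\mOm$ in row $(k(2k'+1)\bmod p,\,k')$ and the same column.
Since $2k'+1$ is invertible modulo $p$, we get $\m{F}_p\otimes\mOm=\mPi(\m{I}_p\otimes\mOm)\m{G}$ for a permutation matrix $\mPi$.
Multiplying on the right by $\m{I}_p\otimes\m{D}^*$ gives \eqref{eq:poly}.
\end{IEEEproof}

\subsection{Folding the twiddle factors}

Let $n=pq$ with $q$ even. For $0\le j<q$ and $t\in\mathbb{R}$, set
\[
s_j:=\frac{2j+1-q}{2q},\qquad \m{Z}^t:=\diag(e^{2\pi\ii s_jt})_{0\le j<q}.
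\]
Write an input index of $\m{F}_n$ as $qj+j'$ and an output index as $k+pk'$, with $0\le j,k<p$ and $0\le j',k'<q$.
Their product divided by $n$ equals $jk/p+j'k/n+j'k'/q$ modulo $1$.
This gives the Cooley--Tukey identity
\begin{equation}\label{eq:ct}
\m{F}_n=\mPi\,\Big(\bigoplus_{k=0}^{p-1}z_k\,\m{F}_q\m{Z}^{k/p}\Big)(\m{F}_p\otimes\m{I}_q),
\end{equation}
where $\mPi$ is a permutation matrix and $z_k:=e^{\ii\pi(q-1)k/n}$.

Only the twiddle factors $\m{Z}^{k/p}$ separate $\m{F}_n$ from $\m{F}_p\otimes\m{F}_q$.
If $t\mapsto\m{Z}^t$ were smooth and $1$-periodic, moving them past $\m{F}_p$ would turn them into short filters.
But $\m{Z}^1\ne\m{Z}^0$, and this jump has to be repaired.
We repair it by mixing the coordinates that carry opposite phases.
Let $\m{J}$ be the reversal $j\mapsto q-1-j$.
Since $s_{q-1-j}=-s_j$, we have
\begin{equation}\label{eq:dihedral}
\m{Z}^t\m{J}=\m{J}\m{Z}^{-t}.
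\end{equation}
In particular $\m{J}\m{Z}^{-t}$ is a Hermitian involution for every $t$.

We need three cutoff functions.
For $t\in[0,1)$, let $\kappa(t):=0$ if $t<\frac12$ and $\kappa(t):=1$ otherwise.
The Fourier coefficients of a $1$-periodic function $v$ are denoted by $\widehat v(k)$.

\begin{lemma}\label{lem:cutoff}
There are continuous real $1$-periodic functions $\alpha,\beta,\theta$ and an absolute constant $C_0$ such that:
\begin{enumerate}
\item for $t\in[0,1)$,
\begin{align*}
\cos\theta(t)\ne0&\ \Longrightarrow\ \beta(t)+\alpha(t)=t,\\
\sin\theta(t)\ne0&\ \Longrightarrow\ \beta(t)-\alpha(t)=t-\kappa(t);
\end{align*}
\item for $\varphi\in\{\alpha,\beta,\theta\}$, $\gamma\in[-\pi,\pi]$ and $w\ge1$, the function $v=e^{\ii\gamma\varphi}$ satisfies
\[
\sum_{|k|>w}|\widehat v(k)|\le\tau(w):=C_0\,2^{-\sqrt w/4}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\xi:=\sum_{j\ge1}\xi_j$, where the $\xi_j$ are independent and uniform on $[-\frac1{16j^2},\frac1{16j^2}]$.
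The variable $\xi$ is symmetric, has a density, and satisfies $|\xi|\le\pi^2/96<1/8$.
For $j\le\sqrt{|k|}/3$ we have $|\mathbb{E}\,e^{2\pi\ii k\xi_j}|\le 8j^2/(\pi|k|)\le1/2$. Therefore
\begin{equation}\label{eq:decay}
|\mathbb{E}\,e^{2\pi\ii k\xi}|\le 2^{1-\sqrt{|k|}/3},\qquad k\in\mathbb{Z}.
\end{equation}
Define the continuous $1$-periodic functions
\begin{align*}
f(t)&:=\mathbb{E}\big[t+\xi-\lfloor t+\xi\rfloor\big],\qquad g(t):=f(t+\tfrac12)-\tfrac12,\\
\theta(t)&:=\tfrac\pi2\,\mathbb{P}\big[\dist(t+\xi,\mathbb{Z})\le\tfrac14\big],
\end{align*}
and set $\alpha:=(f-g)/2$ and $\beta:=(f+g)/2$.
Let $t\in[0,1)$.
If $t\in[\frac18,\frac78]$ then $f(t)=t$, and otherwise $\theta(t)=\pi/2$.
If $t\in[\frac38,\frac58]$ then $\theta(t)=0$, and otherwise $g(t)=t-\kappa(t)$.
This proves the first claim.

For the second one, consider the norm
\[
\|\varphi\|_\star:=\sum_{k\in\mathbb{Z}}|\widehat\varphi(k)|\,2^{\sqrt{|k|}/4}.
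\]
It is submultiplicative, because $k\mapsto\sqrt{|k|}$ is subadditive.
Each of $\alpha,\beta,\theta$ is a bounded periodic function convolved with the law of $\xi$, so by \eqref{eq:decay} their norms are at most some finite constant $\mu$.
The exponential series gives $\|e^{\ii\gamma\varphi}\|_\star\le e^{\pi\mu}$, and the claim follows with $C_0:=e^{\pi\mu}$.
\end{IEEEproof}

The twiddle factor now splits exactly into a smooth periodic part and a part that stays sparse after conjugation by $\m{F}_q$.

\begin{lemma}\label{lem:fold}
Define
\begin{equation}\label{eq:B}
\m{B}(t):=\m{Z}^{\alpha(t)}\,e^{-\ii\theta(t)\m{J}}\,\m{Z}^{\beta(t)}.
\end{equation}
For every $t\in[0,1)$ there is a complex layer $\m{U}(t)$ such that $\m{F}_q\m{Z}^t=\m{U}(t)\,\m{F}_q\,\m{B}(t)$.
\end{lemma}

\begin{IEEEproof}
We omit the argument $t$ of $\alpha,\beta,\theta,\kappa$.
By \eqref{eq:dihedral} and the first claim of Lemma~\ref{lem:cutoff},
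\begin{align*}
\m{B}(t)&=\cos\theta\;\m{Z}^{\beta+\alpha}-\ii\sin\theta\;\m{J}\m{Z}^{\beta-\alpha}\\
&=\big(\cos\theta\;\m{I}-\ii\sin\theta\;\m{J}\m{Z}^{-\kappa}\big)\m{Z}^t
=e^{-\ii\theta\m{J}\m{Z}^{-\kappa}}\m{Z}^t.
\end{align*}
The identity thus holds with the unitary matrix
\[
\m{U}(t):=\cos\theta\;\m{I}+\ii\sin\theta\;\m{S},\qquad \m{S}:=\m{F}_q\m{J}\m{Z}^{-\kappa}\m{F}_q^*.
\]
The matrix $\m{F}_q\m{Z}^{-1}\m{F}_q^*$ is a scalar multiple of a cyclic shift.
The matrix $\m{F}_q\m{J}\m{F}_q^*$ also has one nonzero entry per row and column, since $(\m{F}_q\m{J})[k,j]=e^{-2\pi\ii k/q}\,\m{F}_q[-k\bmod q,j]$.
As $\kappa\in\{0,1\}$, the same is true of $\m{S}$.
Moreover $\m{S}^2=\m{I}$, so the permutation underlying $\m{S}$ has cycles of length at most $2$.
Hence $\m{U}(t)$ is a complex layer.
\end{IEEEproof}

\subsection{Factorizing the smooth part with few layers}

For a $1$-periodic function $v$ of modulus one, consider the unitary filter
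\[
\m{M}_p(v):=\m{F}_p^*\,\diag\big(v(k/p)\big)_k\,\m{F}_p.
\]
This formula uses $2\log p$ complex layers, which is too many.
A short filter is usually applied by overlapping small FFTs, but overlaps duplicate coordinates.
We avoid any duplication by applying the filter together with its inverse, through a swap identity as in \cite{ANW}.

\begin{lemma}\label{lem:filter}
Let $w$ and $p\ge4w$ be powers of two.
Let $v$ be continuous and $1$-periodic, with $|v|=1$ and $\sum_{|k|>w}|\widehat v(k)|\le\tau$.
Then $\m{M}_p(v)\oplus\m{M}_p(v)^*$ is within $12\tau$ of a product of $8\log(4w)$ complex layers.
\end{lemma}

\begin{IEEEproof}
For a permutation matrix $\m{T}$, let $v(\m{T}):=\sum_k\widehat v(k)\m{T}^k$.
This matrix is unitary, since it acts by $v(t)$ on the eigenspace of $\m{T}$ for the eigenvalue $e^{2\pi\ii t}$.
From now on $\m{T}$ is the cyclic shift $\m{e}_j\mapsto\m{e}_{j+1}$ of size $p$, so that $\m{M}:=\m{M}_p(v)=v(\m{T})$.

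\emph{Swap identity.}
For a coordinate projection $\m{P}$ of size $p$, define the permutation matrix
\[
\m{E}(\m{P}):=\begin{pmatrix}\m{I}-\m{P}&\m{P}\\ \m{P}&\m{I}-\m{P}\end{pmatrix}.
\]
For a unitary matrix $\m{Q}$ of size $p$, define
\begin{align}
\m{Y}(\m{Q},\m{P})&:=(\m{Q}\oplus\m{I})\,\m{E}(\m{P})\,(\m{Q}^*\oplus\m{I})\label{eq:Y1}\\
&\phantom{:}=\begin{pmatrix}\m{I}-(\m{QP})(\m{QP})^*&\m{QP}\\ (\m{QP})^*&\m{I}-\m{P}\end{pmatrix}.\label{eq:Y2}
\end{align}
If $\m{P}_0+\m{P}_1=\m{I}$, then $\m{E}(\m{P}_0)\m{E}(\m{P}_1)=\m{E}(\m{I})$, and \eqref{eq:Y1} gives
\begin{equation}\label{eq:swap}
\m{M}\oplus\m{M}^*=\m{Y}(\m{M},\m{P}_0)\,\m{Y}(\m{M},\m{P}_1)\,\m{E}(\m{I}).
\end{equation}
On the other hand, \eqref{eq:Y2} gives
\begin{equation}\label{eq:lip}
\|\m{Y}(\m{Q},\m{P})-\m{Y}(\m{Q}',\m{P})\|\le3\,\|(\m{Q}-\m{Q}')\m{P}\|.
\end{equation}

\emph{Localization.}
Let $\m{P}_0$ project onto the union of the intervals $[4wi,4wi+2w)$, $0\le i<p/(4w)$.
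The windows $[4wi-w,4wi+3w)$ partition $\mathbb{Z}/p\mathbb{Z}$.
Let $\m{T}_0$ be the permutation that shifts each window cyclically within itself.
Define $\m{P}_1$ and $\m{T}_1$ in the same way after a translation by $2w$, so that $\m{P}_0+\m{P}_1=\m{I}$.

An index selected by $\m{P}_h$, $h\in\{0,1\}$, stays in its window when it is moved by at most $w$.
Hence $\m{T}_h^k\m{P}_h=\m{T}^k\m{P}_h$ for $|k|\le w$, and
\[
\|(\m{M}-v(\m{T}_h))\m{P}_h\|\le2\tau.
\]
By \eqref{eq:swap} and \eqref{eq:lip}, $\m{M}\oplus\m{M}^*$ is within $12\tau$ of
\[
\m{Y}(v(\m{T}_0),\m{P}_0)\,\m{Y}(v(\m{T}_1),\m{P}_1)\,\m{E}(\m{I}).
\]
Up to permutations, $v(\m{T}_h)$ is a direct sum of copies of $\m{M}_{4w}(v)$.
By Example~\ref{ex:fft} it is a product of $2\log(4w)$ complex layers, the diagonal matrix being absorbed in one of them.
By \eqref{eq:Y1}, the last display consists of four such products and of permutations.
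\end{IEEEproof}

The filters produced by folding do come in inverse pairs, which yields the announced reduction.

\begin{proposition}\label{prop:reduction}
Let $w,p,q$ be powers of two with $4w\le p\le q$.
There are a complex layer $\m{U}$ and a product $\widetilde{\m{V}}$ of $24\log(4w)+2$ complex layers such that
\[
\|\m{F}_{pq}-\m{U}\,(\m{F}_p\otimes\m{F}_q)\,\widetilde{\m{V}}\|\le36\,\tau(w).
\]
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:ct} and Lemma~\ref{lem:fold}, $\m{F}_{pq}=\m{U}(\m{F}_p\otimes\m{F}_q)\m{V}$, where $\m{U}:=\mPi\bigoplus_k z_k\m{U}(k/p)$ is a complex layer and
\[
\m{V}:=(\m{F}_p^*\otimes\m{I}_q)\Big(\bigoplus_k\m{B}(k/p)\Big)(\m{F}_p\otimes\m{I}_q).
\]
The three factors in \eqref{eq:B} give a factorization $\m{V}=\m{V}_\alpha\m{V}_\theta\m{V}_\beta$.

For $\varphi\in\{\alpha,\beta\}$, the matrix $\m{V}_\varphi$ is, up to permutations, the direct sum of the filters $\m{M}_p(e^{2\pi\ii s_j\varphi})$, $0\le j<q$.
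The filters with indices $j$ and $q-1-j$ are adjoint to each other, and $|2\pi s_j|\le\pi$.

Next, $\m{J}$ is a product of $q/2$ disjoint transpositions.
Hence $\m{J}=\m{W}(\m{I}_{q/2}\oplus-\m{I}_{q/2})\m{W}^*$ for a Hadamard layer $\m{W}$.
Up to permutations, $(\m{I}_p\otimes\m{W}^*)\m{V}_\theta(\m{I}_p\otimes\m{W})$ is therefore the direct sum of $q/2$ copies of $\m{M}_p(e^{\ii\theta})\oplus\m{M}_p(e^{\ii\theta})^*$.

By Lemmas~\ref{lem:cutoff} and~\ref{lem:filter}, each of these three direct sums is within $12\tau(w)$ of a product of $8\log(4w)$ complex layers.
The conjugation by $\m{I}_p\otimes\m{W}$ adds two layers.
\end{IEEEproof}

\subsection{Factorizing the trigonometric transforms}

The classical reductions of real transforms to a complex DFT of half the length (see \cite{Makhoul,BYR}) can be carried out with a bounded number of layers.

\begin{lemma}\label{lem:real}
Each trigonometric transform of length $n$ and size $N=n$ is a product of $\cR(\m{F}_{n/2})$, of permutation matrices and of at most two layers or matrices as in Lemma~\ref{lem:blocks}.
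\end{lemma}

\begin{IEEEproof}
Let $m:=n/2$.
Signed permutations can be absorbed in layers, and $\cR(\m{F}_m)^\top$ equals $\cR(\m{F}_m)$ up to a permutation.
It thus suffices to treat the DHT, the DCT-II and the DCT-IV.

For the first two, the transform $\m{A}$ satisfies
\[
(\m{Ax})_k=\Re\big(\gamma_k(\m{F}_n\m{u})_k\big),
\]
where $\m{u}$ is a permutation of the real vector $\m{x}$.
For the DHT, take $\m{u}=\m{x}$ and $\gamma_k=1-\ii$.
For the DCT-II, take $u_j=x_{2j}$ and $u_{n-1-j}=x_{2j+1}$ for $j<m$, and $\gamma_k=\sqrt2\,\sigma_ke^{\ii\pi k/(2n)}$.
Let $\m{y}:=\m{F}_m(u_{2j}+\ii u_{2j+1})_j$, with indices taken modulo $m$. Then
\[
\sqrt2\,(\m{F}_n\m{u})_k=\frac{y_k+\overline{y_{-k}}}{2}+e^{2\pi\ii k/n}\,\frac{y_k-\overline{y_{-k}}}{2\ii}.
\]
Hence $\m{A}=\m{Q}\,\cR(\m{F}_m)\,\mPi$ for a permutation matrix $\mPi$, and each row of $\m{Q}$ is supported on one of the disjoint groups of coordinates $\{\Re y_{\pm k},\Im y_{\pm k}\}$.
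The matrix $\m{Q}$ is orthogonal because the other three matrices are.
A group of $g\le4$ columns thus supports at most $g$ rows, and exactly $g$ since $\m{Q}$ is square.
So $\m{Q}$ is as in Lemma~\ref{lem:blocks}.

For the DCT-IV, list the rows and the columns in the order $0,2,\dots,n-2,\,n-1,n-3,\dots,1$.
With $\phi_{kj}:=2\pi(k+\frac14)(j+\frac14)/m$, the matrix becomes
\[
\frac1{\sqrt m}\begin{pmatrix}(\cos\phi_{kj})&(\sin\phi_{kj})\\ (\sin\phi_{kj})&-(\cos\phi_{kj})\end{pmatrix}
=\cR(\m{D}_1\m{F}_m\m{D}_2)(\m{I}\oplus-\m{I}),
\]
where $\m{D}_1,\m{D}_2$ are diagonal unitary matrices.
Their real forms are layers.
\end{IEEEproof}

For $n=2^L\ge4$ and $0<\eps\le\frac12$, define
\begin{equation}\label{eq:Delta}
\lambda:=\log\log(4L/\eps),\qquad \Delta:=\lambda\,\log(2+L/\lambda).
\end{equation}
We have $\Delta=O((\log\log n)^2)$ when $\eps\ge2^{-(\log n)^c}$ for a fixed $c$.
We still have $\Delta=o(\log n)$ when $\eps\ge2^{-n^{o(1)}}$, since then $\lambda=o(L)$.

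\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\m{A}$ be a trigonometric transform of length $n=2^L\ge4$, and let $0<\eps\le\frac12$.
There are layers $\m{K}_1,\dots,\m{K}_r$, of the same size as $\m{A}$, such that
\[
\|\m{A}-\m{K}_1\cdots\m{K}_r\|\le\eps,\qquad r\le\log n+C\Delta,
\]
and all but at most $C\Delta$ of them are Hadamard layers.
\end{theorem}

\begin{IEEEproof}
Let $w$ be the smallest power of two such that $w\ge\log(4L/\eps)$ and $36L\,\tau(w)\le\eps$.
By the definition of $\tau$, $w=O(\log^2(4L/\eps))$. Hence $\lambda\le\log w=O(\lambda)$.

We define an approximation $\widetilde{\m{F}}_{2^\ell}$ of $\m{F}_{2^\ell}$ for $1\le\ell\le L$.
If $\ell<2\log(4w)$, we take the exact radix-two factorization, which has $O(\lambda)$ complex layers.
Otherwise we set $p:=2^{\lfloor\ell/2\rfloor}\ge4w$ and $q:=2^{\lceil\ell/2\rceil}$.
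With the matrices of Proposition~\ref{prop:reduction} and Lemma~\ref{lem:poly}, we take
\[
\widetilde{\m{F}}_{2^\ell}:=\m{U}\,\mPi\,(\m{I}_p\otimes\widetilde{\m{F}}_q\m{D})\,\m{G}\,(\m{I}_p\otimes\m{D}^*)\,\widetilde{\m{V}}.
\]
There is a single recursive call.
Compared with $\widetilde{\m{F}}_q$, this step adds $\lfloor\ell/2\rfloor$ Hadamard layers, $O(\lambda)$ complex layers, and at most $36\tau(w)$ to the error.

After $i$ steps the exponent is $\lceil\ell/2^i\rceil$, which is at most $\log w$ as soon as $2^i\ge L/\lambda$.
The number of steps is therefore at most $\lceil\log(2+L/\lambda)\rceil$, and it is also at most $L$.
Thus $\widetilde{\m{F}}_{2^\ell}$ is within $\eps$ of $\m{F}_{2^\ell}$, and it is a product of at most $\ell$ Hadamard layers and $O(\Delta)$ complex layers.

We now take real forms.
Each Hadamard layer remains \emph{one} Hadamard layer, and each complex layer becomes six layers by Lemma~\ref{lem:blocks}.
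With $\ell=L$, this proves the theorem for $\cR(\m{F}_n)$.
With $\ell=L-1$ and Lemma~\ref{lem:real}, it proves the theorem for the other transforms.
\end{IEEEproof}

\subsection{Matching lower bounds}

Could other patterns, wider factors or additional memory do better?
The following bounds rule this out to leading order.
The first one only counts supports.
The second one is the entropy argument of Ailon \cite{Ailon13,Ailon14}, written so as to keep the sharp constant in the presence of an error.

\begin{theorem}\label{thm:lower}
Let $\m{A}$ be a trigonometric transform of size $N$, and let $\|\m{A}-\widetilde{\m{A}}\|\le\eps\le\frac12$.
\begin{enumerate}
\item If $\widetilde{\m{A}}$ is a product of $r$ matrices with at most two nonzero entries per row, then $r\ge\log N-2$.
If it is a product of signed permutation matrices and of Kronecker-sparse factors with arbitrary patterns, whose dimensions are powers of two, then these factors have at least $2N(\log N-2)$ coefficients in total.
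\item If $\widetilde{\m{A}}$ is computed by padding the input with any number of zeros, applying signed permutations and $\nu$ plane rotations, and keeping $N$ coordinates, then
\[
\nu\ge\tfrac N2\big((1-\eps)^2\log N-7\big).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{First claim.}
The rows of $\m{A}$ are unit vectors whose squared entries are at most $2/N$.
If a row of $\widetilde{\m{A}}$ has $s$ nonzero entries, then $\eps^2\ge1-2s/N$, so $s\ge N/4$.
If the $i$th factor has at most $c_i$ nonzero entries per row, then $s\le\prod_ic_i$.
Hence $\sum_i\log c_i\ge\log N-2$, which gives the bound on $r$.

Since $\widetilde{\m{A}}$ is invertible, every factor has at least $N$ rows.
A factor with pattern $(a_i,b_i,c_i,d_i)$ thus has at least $Nc_i$ coefficients.
As $c_i$ is a power of two, $c_i\ge2\log c_i$, and the bound on the coefficients follows.

\emph{Second claim.}
At each stage, the map from the input to the memory is a matrix $\m{M}$ with $N$ orthonormal columns.
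Let
\[
\Phi(\m{M}):=-\sum_{j,k}\m{M}[j,k]^2\log\m{M}[j,k]^2.
\]
Initially $\Phi=0$, and signed permutations do not change $\Phi$.
Two entries whose squares sum to $\rho$ contribute between $-\rho\log\rho$ and $\rho-\rho\log\rho$ to $\Phi$.
The rows of $\m{M}$ have norm at most $1$, so summing over the columns shows that a rotation increases $\Phi$ by at most $2$.

Let $\m{x}$ be a column of the final matrix, and let $\m{a}$ be the corresponding column of $\m{A}$, padded with zeros.
Then $\langle\m{x},\m{a}\rangle\ge1-\eps$.
For $u\ge0$, the set $\{j:x_j^2\ge2^{-u}\}$ has at most $2^u$ elements, so the restriction of $\m{a}$ to it has norm at most $\eta_u:=(2^{u+1}/N)^{1/2}$.
Let $h(u)$ be the sum of the $x_j^2$ outside this set.
The Cauchy--Schwarz inequality gives $1-\eps\le\eta_u+\sqrt{h(u)}$, hence $h(u)\ge(1-\eps)^2-2\eta_u$. Therefore
\begin{align*}
-\sum_jx_j^2\log x_j^2&=\int_0^\infty h(u)\,du\ge\int_0^{\log N-1}h(u)\,du\\
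&\ge(1-\eps)^2(\log N-1)-\frac4{\ln2}\\
&\ge(1-\eps)^2\log N-7.
\end{align*}
Summing over the $N$ columns and using $\Phi\le2\nu$ concludes the proof.
\end{IEEEproof}

\subsection{Consequences}

A layer has $2N$ coefficients and consists of $N/2$ rotations.
The two theorems therefore determine three complexity measures asymptotically, and each one equals its value for the WHT.

\begin{corollary}\label{cor:opt}
Let $n\to\infty$ through powers of two, and let $\eps\to0$ with $\eps\ge2^{-n^{o(1)}}$.
In the models of Theorem~\ref{thm:lower}, approximating a trigonometric transform of size $N$ within $\eps$ requires, and can be done with,
\begin{itemize}
\item $(1+o(1))\log N$ factors with two nonzero entries per row;
\item $(2+o(1))\,N\log N$ Kronecker-sparse coefficients;
\item $(\frac12+o(1))\,N\log N$ plane rotations.
\end{itemize}
One real orthogonal factorization attains all three values.
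\end{corollary}

A second consequence concerns low-precision formats, which motivated \cite{CGR}.
Only $O(\Delta)$ layers contain coefficients that have to be rounded.

\begin{corollary}\label{cor:round}
In the setting of Theorem~\ref{thm:main}, consider a real format that represents signed powers of two exactly and the other coefficients with relative error at most $u\le1/\Delta$.
The factorization can be stored in this format so that the product of the stored factors is within $\eps+O(u\Delta)$ of $\m{A}$.
\end{corollary}

\begin{IEEEproof}
Treat one Hadamard layer as an ordinary layer if needed, so that the number of Hadamard layers is even.
Multiply them alternately by $\sqrt2$ and $1/\sqrt2$.
The product is unchanged, and their nonzero entries become $\pm1$ or $\pm\frac12$.
Rounding moves each of the $O(\Delta)$ other layers by at most $\sqrt2\,u$ in norm.
The product thus moves by at most $(1+\sqrt2\,u)^{O(\Delta)}-1=O(u\Delta)$.
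\end{IEEEproof}

The same argument gives $O(u\log n)$ for a factorization with twiddle factors at every stage.
Corollary~\ref{cor:round} concerns the stored coefficients only: the additions still incur their own rounding errors.

\section{Operation counts}

Finally, we count real additions and multiplications.
As usual, the coefficients are precomputed, and permutations and sign changes are free.
We postpone the factors $1/\sqrt2$ of the Hadamard layers to one final scaling.
A Hadamard layer then costs $N$ additions, and any other layer costs $N$ additions and $2N$ multiplications.
Theorem~\ref{thm:main} gives an algorithm with
\[
N\log N+O(N\Delta)\ \text{additions},\qquad O(N\Delta)\ \text{multiplications}.
\]
After each layer, the vector in memory is an orthogonal image of the input, up to a known scale.

For $\eps=n^{-c}$, the DCT thus takes $n\log n+O(n(\log\log n)^2)$ operations, and the complex DFT takes $2n\log n+O(n(\log\log n)^2)$.
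Only $O(n(\log\log n)^2)$ of these are multiplications.
Table~\ref{tab:counts} compares the leading constants.
We do not claim a record in the unrestricted model, where the non-orthogonal algorithms of \cite{OpenAI,YL} are asymptotically faster.

\begin{table}[!h]
\centering
\caption{Leading constants in front of $N\log N$, with $N=n$ for the DCT and $N=2n$ for the DFT. A dash marks a non-orthogonal algorithm.}
\label{tab:counts}
\begin{tabular}{lccc}
\hline
&Rotations&Operations&Exact\\
\hline
Split-radix \cite{DH,PT}&$2/3$&$2$&yes\\
Modified split-radix \cite{JF,SJ}&--&$17/9$&yes\\
Alman--Rao (DFT) \cite{AR}&--&$15/8$&yes\\
Theorem~\ref{thm:main}, $\eps\ge2^{-n^{o(1)}}$&$1/2$&$1$&no\\
\hline
Radix-two WHT \cite{FA}&$1/2$&$1$&yes\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For power-of-two lengths, and up to an error that can be as small as $2^{-n^{o(1)}}$, real orthogonal butterfly factorizations of the DCT, DST, DHT and DFT cost asymptotically no more than that of the WHT, provided that signed permutations may separate the factors.
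This cost is optimal, and almost all the factors can be taken to be Hadamard factors.
Our constants are large and have not been optimized, and no implementation is reported.
It remains open whether an exact factorization can reach the same leading constant, and whether the interleaved permutations can be avoided as they are in \cite{CGR}.

\end{document}
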